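\documentclass[preprint,number]{elsarticle}
\usepackage{amsmath,amssymb,hyperref}
\biboptions{sort&compress}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rem}[thm]{Remark}
\newproof{pf}{Proof}
\newproof{kipf}{The key idea of the proof}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\spn}{\operatorname{sp}}

\begin{document}

\begin{frontmatter}

\title{The speed of cumulative evolution in Chaitin's model: Busy Beaver fitness in nearly linear, but not linear, time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Chaitin's basic model of metabiology, a single program is mutated by other programs, and a halting oracle keeps a mutant if it outputs a larger number. Chaitin showed that the Busy Beaver fitness $BB(N)$ is reached after $O(N)$ mutations if a designer chooses them, and after at most $N^{2+o(1)}$ if they are drawn at random. We determine the true exponent. For every mutation machine that is universal in the sense of conditional prefix complexity, the number of random mutations needed is $N^{1+o(1)}$, almost surely and in expectation. For every such machine there is also a $c>0$ for which this number is eventually at least $N2^{c\sqrt{\log N}}$. So random evolution is slower than design by a factor that is below every positive power of $N$ and above every power of $\log N$. The upper bound rests on a priority construction, over time-bounded versions of the evolution, of a memory that other mutations cannot quickly erase. The lower bound uses erasing mutations and the randomness of the halting probability $\Omega$.
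\end{abstract}

\begin{keyword}
Algorithmic information \sep Metabiology \sep Busy Beaver function \sep Halting probability \sep Open-ended evolution \sep Time-bounded Turing machines
\MSC[2010] 68Q30 \sep 03D32 \sep 60J10
\end{keyword}

\end{frontmatter}

\section{Introduction}

We begin by recalling the first model of metabiology, Model A of \cite{ChaitinLife,ChaitinDarwin}. An \textbf{organism} is a program that outputs a natural number, its \textbf{fitness}. An \textbf{algorithmic mutation} is a self-delimiting program that turns one organism into another. At each step one mutation is tried, and the mutant replaces the current organism if it is fitter. A halting oracle discards the computations that never end. Progress is measured by the number $T_N$ of steps needed to reach fitness $BB(N)$, the largest output of a program of at most $N$ bits.

Chaitin compared three regimes. Exhaustive search takes exponential time. \textbf{Intelligent design}, where the mutations are chosen in a good order, takes time $O(N)$. \textbf{Cumulative evolution}, where they are written by coin tosses, takes time $O(N^2(\log N)^{1+\epsilon})$. The case made for Darwinian evolution in \cite{ChaitinDarwin} is that the third regime is much closer to the second than to the first.

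This estimate has served as the benchmark of the subject. Abrah\~ao \cite{Abrahao} built total machines, called Turing submachines, that reproduce the mechanism behind it, in order that programs with bounded resources could evolve as fast as Chaitin's. It is also the rate quoted in work on quantum variants \cite{Martin}, open-endedness \cite{HQZ} and simulations \cite{HKZ}. But it is only an upper bound, obtained from one family of mutations. We know of no improvement of its exponent and of no superlinear lower bound. How close to design does cumulative evolution really come?

We prove in Theorems \ref{upper} and \ref{lower} that for every universal mutation machine (Section \ref{defs}) and every initial organism there is a $c>0$ such that, for every $\epsilon>0$, almost surely
\begin{equation}\label{main}
N\,2^{c\sqrt{\log N}}\ \le\ T_N\ \le\ N^{1+\epsilon}\qquad\text{for all large }N.
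\end{equation}
The same bounds hold for $\E T_N$. Thus the exponent is $1$, whichever universal machine is used, and yet no such machine matches design, even up to powers of $\log N$.

Chaitin's organisms hold lower approximations to $\Omega$, and his $k$th mutation tries to add $2^{-k}$. The useful $k$ has to be guessed anew each time, at a cost of about $k$ trials. For blind search with a fixed distribution of step sizes, such a quadratic loss is unavoidable \cite{DRWW}. The usual remedy in evolutionary computation is to store the step size in the organism \cite{Beyer}. In our setting, however, every computable mutation takes part. For any computable way of storing $k$, some mutation erases the record while raising the fitness, and it may be far more probable than the mutations that use the record.

We get around this by storing information in the fitness itself, at places selected by watching time-bounded versions of the evolution. A place that the other mutations spoil is rebuilt, and we show that this can happen only boundedly often. The surviving places, which we call ladders, support a $d$-ary search for $k$ in which each round succeeds with probability of order $1/\log^2d$. This gives the upper bound (Sections \ref{ladders} to \ref{secupper}). The lower bound (Sections \ref{erasing} to \ref{seclower}) shows that erasure cannot be avoided entirely, and that its cost compounds over about $\sqrt{\log N}$ nested scales.

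Several tools are borrowed. The relation between $BB$ and the convergence to $\Omega$ is known \cite{ChaitinLife,BienvenuShen,Andreev}. Lemma \ref{changes} is the mind-change argument from the theory of bounded queries \cite{BGGO}. Ladders are built by the priority method \cite{DH}, and playing against an enumeration of the universal semimeasure is a technique of \cite{Gacs,Andreev}.

\section{Some definitions and notations}\label{defs}

\begin{enumerate}[a)]
\item Logarithms have base $2$. Intervals of fitness values or of stages are intervals of integers.

\item $U$ is a universal self-delimiting machine with outputs in $\mathbb N$. An organism is a program $A$ on which $U$ halts, and its fitness is $f(A)=U(A)$. We write $\num{x}$ for an organism of fitness $x$, chosen computably from $x$. With $A$ ranging over organisms,
\[
BB(N)=\max_{|A|\le N}f(A),\qquad \Omega=\sum_A2^{-|A|}.
\]

\item A \textbf{mutation machine} is a partial computable function $V(p,A)$ whose domain in $p$ is prefix-free for each string $A$. Put
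\[
q(A,B)=\sum_{p:\ V(p,A)=B}2^{-|p|}.
\]
A \textbf{kernel} is a lower semicomputable function $\nu(A,B)\ge0$ with $\sum_B\nu(A,B)\le1$ for all $A$. We call $V$ \textbf{universal} if, for every kernel $\nu$, the function $q$ is at least a positive constant times $\nu$. By the coding theorem \cite{LV}, every machine that is optimal for the conditional prefix complexity $H(B\mid A)$ is universal. From now on $V$ is an arbitrary universal mutation machine.

\item The \textbf{process} starts from a fixed organism, unless another start is specified. At each step it draws a new infinite sequence of fair bits. If the current organism is $A$, and some prefix $p$ of the sequence yields an organism $V(p,A)$ fitter than $A$, then $V(p,A)$ replaces $A$. Otherwise $A$ is kept. $T_N$ is the first time at which the fitness is at least $BB(N)$.
\end{enumerate}

By universality, $q(A,\num{f(A)+1})$ is bounded away from zero. So the fitness tends to infinity almost surely.

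\section{Levels of approximation to $\Omega$}

Let $\Omega_s$ be the part of the sum defining $\Omega$ that comes from organisms whose length, running time and output are at most $s$. We slow this sequence down by setting
\[
\omega_0=0,\qquad \omega_s=\min\{\Omega_s,\ \omega_{s-1}+1/s\}.
\]
The rationals $\omega_s$ are computable, nondecreasing and smaller than $\Omega$. They converge to $\Omega$ because the harmonic series diverges.

The \textbf{gap} of $x\in\mathbb N$ is $g(x)=\Omega-\omega_x$. The \textbf{level} $\ell(x)$ is the integer $k\ge0$ such that
\[
2^{-k-1}<g(x)\le2^{-k}.
\]
The level of an organism is the level of its fitness, so it never decreases during the process. Let $\ell_s(x)$ be the least $k\ge0$ with $\omega_s-\omega_x>2^{-k-1}$, or $\infty$ if there is none. This is computable, nonincreasing in $s$, and eventually equal to $\ell(x)$.

\begin{lem}\label{levels}
If $\ell(x)>N$, then $x\ge BB(N)$. Moreover, $\ell(BB(N))\ge N-O(\log N)$.
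\end{lem}

\begin{pf}
If $\ell(x)>N$, then $\Omega-\Omega_x<2^{-N}$. So every organism of length at most $N$ is counted in $\Omega_x$ and has output at most $x$.

From the first $k$ bits of the irrational number $\Omega$ we can compute an $x$ for which $\omega_x$ exceeds the dyadic rational that they form. Then $\ell(x)\ge k$, and $x$ has a program of length $k+O(\log k)$. \qed
\end{pf}

\section{Moves and time-bounded evolution}

A \textbf{move} from $A$ is a pair $e=(A,p)$ such that $A$ and $B=V(p,A)$ are organisms with $f(B)>f(A)$. Its \textbf{weight} is $w(e)=2^{-|p|}$. Its \textbf{birth} $b(e)$ is the maximum of $|A|$, $|p|$, $f(B)$ and the running times of $U(A)$, $V(p,A)$ and $U(B)$. The moves born by stage $s$ form a finite set that is computable from $s$. We will often use that a move producing a fitness above $s$ is born after $s$.

At each step, the random bits \textbf{select} at most one move from the current organism. The process makes every selected move. The \textbf{$s$-bounded process} uses the same bits, but makes a selected move only if it is born by $s$. It needs no oracle, and its transition probabilities are computable rationals.

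\begin{lem}\label{changes}
Fix a starting organism, a number $h$ and stages $s_0<\dots<s_u$. Let $P_j$ be the probability that the $s_j$-bounded process makes a move born after $s_{j-1}$ in its first $h$ steps. Then $P_1+\dots+P_u<2^h$.
\end{lem}

\begin{pf}
Fix the random bits. Let $v_j\in\{0,1\}^h$ record the steps at which the $s_j$-bounded process moves. If it makes no move born after $s_{j-1}$, then $v_j=v_{j-1}$. Otherwise it agrees with the $s_{j-1}$-bounded process until the first such move, and at that step the latter stays put. So $v_j$ is lexicographically greater than $v_{j-1}$. This happens for at most $2^h-1$ values of $j$. Now take expectations. \qed
\end{pf}

\begin{lem}\label{race}
Let $E'\subseteq E$ be sets of moves, and let $\sigma$ be the first step at which a move of $E$ is made. Suppose that, from every organism that can occur before step $\sigma$, the moves of $E'$ carry at least a fraction $\eta$ of the weight of the moves of $E$. Then, for every $t$,
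\[
\Prob(\sigma\le t\text{ and the move at step $\sigma$ is in }E')\ge\eta\,\Prob(\sigma\le t).
\]
\end{lem}

\begin{pf}
For each $j$, the inequality with $\sigma=j$ in place of $\sigma\le t$ holds conditionally on the first $j-1$ steps. Sum over $j\le t$. \qed
\end{pf}

\section{Ladders}\label{ladders}

Fix a power of two $d\ge2$ and put $h(r)=d(r+1)^2$. A \textbf{ladder} consists of:
\begin{enumerate}[a)]
\item a \textbf{rank} $r\ge0$;
\item \textbf{cuts} $c_1\le\dots\le c_d$ in $\mathbb N$, which determine its \textbf{base} $c_1$, its \textbf{extent} $[c_1,c_d]$, and its \textbf{rungs} $I_1=\{c_1\}$ and $I_i=(c_{i-1},c_i]$ for $2\le i\le d$;
\item \textbf{marks} $r_1,\dots,r_d\le r$, which record the rank at which each cut was set;
\item a \textbf{label} $(m,j)\in\mathbb N^2$.
\end{enumerate}

The label stands for the guess that the level of the base lies in $[jd^m,(j+1)d^m)$. The rungs correspond to the $d$ equal parts of this range. For $m\ge1$, the \textbf{pointer} of the ladder at stage $s$ is the largest $i\in[1,d]$ with
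\[
\ell_s(c_1)\ge(jd+i-1)\,d^{m-1}.
\]
If there is no such $i$, or if $m=0$, the pointer is $1$. The pointer never increases with $s$.

Rung $i$ is \textbf{broken} at stage $s$ if $i\ge2$, the pointer is at least $i$, and the following event has probability greater than $1/4$: the $s$-bounded process started at $\num{c_1}$ makes a move born after $c_i$ within its first $h(r_{i-1})$ steps. This condition is decidable.

We now create one ladder at each stage $s=0,1,2,\dots$. A ladder is \textbf{live} from its creation until it is retired.

\begin{enumerate}[(i)]
\item Suppose that some live ladder has a broken rung. Take the oldest such ladder, of rank $r$ say, and its lowest broken rung $i$. Retire all live ladders of rank at most $r$. Create the \textbf{successor} of the chosen ladder. It has rank $r+1$, keeps the first $i-1$ cuts and marks, and has
\[
c_i=\dots=c_d=s,\qquad r_i=\dots=r_d=r+1.
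\]
We call this a \textbf{repair at rung $i$}.
\item Otherwise, create a ladder of rank $0$ with all cuts equal to $s$ and all marks equal to $0$.
\end{enumerate}

Labels are not inherited. We fix a computable list in which every pair occurs infinitely often, and the $u$th ladder of each rank receives the $u$th pair. The construction is computable uniformly in $d$.

The \textbf{ancestors} of a ladder are itself and the ladders from which it arose by repairs. They all have the same base. The ancestor of rank $r_i$ was created at stage $c_i$ and has extent $[c_1,c_i]$.

\begin{lem}\label{structure}
\textnormal{(a)} After each stage the live ladders, listed oldest first, have nonincreasing ranks and disjoint, increasing extents.
\textnormal{(b)} Distinct ladders of the same rank have disjoint extents.
\textnormal{(c)} The ranks of all ladders are bounded.
\end{lem}

\begin{pf}
(a) We use induction on $s$. Case (ii) is clear. In case (i), the surviving ladders have rank at least $r+1$. So they precede the chosen ladder, and their extents lie below its base.

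(b) This is clear for rank $0$. When a ladder of rank $r>0$ is created at stage $s$, no ladder of smaller rank remains live. So any later ladder of rank $r$ descends from a ladder of rank $0$ created after $s$, and its base exceeds $s$.

(c) We define nondecreasing functions $\Phi_d,\dots,\Phi_1$ with $\Phi_i(r)\ge r$ and the following property. Starting from a ladder of rank $r$, no chain of repairs at rungs greater than $i$ reaches a rank above $\Phi_i(r)$. Take $\Phi_d(r)=r$.

Let $i<d$ and consider such a chain. The base and the mark $r_i\le r$ do not change along it. Let $s_0$ be the initial value of $c_{i+1}$, and let $s_1<s_2<\cdots$ be the stages of the repairs at rung $i+1$. Just before stage $s_j$, the cut $c_{i+1}$ equals $s_{j-1}$. So Lemma \ref{changes} applies with $h=h(r_i)$, and every $P_j$ exceeds $1/4$. Hence there are fewer than $u=2^{h(r)+2}$ repairs at rung $i+1$. They split the chain into at most $u$ pieces, each with repairs only at rungs greater than $i+1$. We may therefore let $\Phi_i(r)$ be the result of applying $x\mapsto\Phi_{i+1}(x)+1$ to $r$ a total of $u$ times.

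Rung $1$ is never broken, so every rank is at most $\Phi_1(0)$. \qed
\end{pf}

Let $r^*$ be the largest rank that occurs infinitely often, and let $s^*$ be a stage after which no ladder of larger rank is created. The ladders of rank $r^*$ created after $s^*$ are called \textbf{permanent}. They are never retired. They never have a broken rung either, since by Lemma \ref{structure}(a) this would cause the repair of a ladder of rank at least $r^*$. Every label occurs on infinitely many of them. For fixed $d$ they form a computable sequence, since $r^*$ and $s^*$ are constants.

\section{Mutations $F_d$ and $G_{d,r}$}

The partial computable function $F_d$ assigns new destinations to moves. At the end of stage $s$, do the following for each live ladder whose label $(m,j)$ has $m\ge1$. Let $i$ be its pointer. Look for the first ladder created after it that has the same rank and the label $(m-1,\,jd+i-1)$. If such a ladder already exists, with base $a$, set
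\[
F_d(e)=\num{a}
\]
for every move $e=(A,p)$ with $f(A)\in I_i$ and $c_i<b(e)\le s$ on which $F_d$ is still undefined.

The partial computable function $G_{d,r}$ leads out of ladders. On input $A$, it searches for a ladder of rank $r$ whose extent $[c_1,c_d]$ contains $f(A)$, and returns $\num{c_d+1}$. By Lemma \ref{structure}(b) there is at most one such ladder.

We combine these functions, for all powers of two $d$, into the single kernel
\[
\nu(A,B)=\sum_d\frac1{8\log^2d}\Biggl(\ \sum_{\substack{e\text{ from }A\\F_d(e)=B}}w(e)\ +\sum_{r:\ G_{d,r}(A)=B}\frac1{(r+1)^2}\Biggr).
\]
Its definition does not involve $r^*$ or $s^*$. By universality there is a $\kappa_0\in(0,1]$, \emph{independent of $d$}, such that with $\kappa=\kappa_0/\log^2d$ we have
\begin{equation}\label{FG}
q(A,B)\ge\kappa\sum_{\substack{e\text{ from }A\\F_d(e)=B}}w(e),
\qquad
q(A,G_{d,r}(A))\ge\frac{\kappa}{(r+1)^2},
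\end{equation}
the latter whenever $G_{d,r}(A)$ is defined.

From now on, $d$ is so large that $\exp(-\kappa d)\le1/4$. The second inequality then gives the \textbf{escape property}: from any organism whose fitness lies in the extent of a ladder of rank $r$, the process passes beyond that extent within $h(r)$ steps with probability at least $3/4$.

\begin{lem}\label{climb}
Let $\Lambda$ be a permanent ladder whose base $c_1$ has level $k$ and whose label is $(m,\lfloor k/d^m\rfloor)$, with $m\ge1$. Let $a$ be the base of the first later permanent ladder with label $(m-1,\lfloor k/d^{m-1}\rfloor)$. With probability at least $\kappa/4$, the process started at $\num{c_1}$ reaches $\num{a}$ within $2h(r^*)$ steps.
\end{lem}

\begin{pf}
Put $j=\lfloor k/d^m\rfloor$ and let $i$ be the final value of the pointer of $\Lambda$. Then $jd+i-1=\lfloor k/d^{m-1}\rfloor$. Let $E$ be the set of moves born after $c_i$.

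\begin{enumerate}[a)]
\item \emph{With probability at least $1/2$, the fitness enters $I_i$ within $h(r^*)$ steps.}

This is trivial for $i=1$. Let $i\ge2$ and $h=h(r_{i-1})$. The pointer is always at least $i$, and rung $i$ is never broken. Letting $s\to\infty$, we see that the process makes a move of $E$ within $h$ steps with probability at most $1/4$. So at time $h$ the fitness is at most $c_i$ with probability at least $3/4$. By the escape property for the ancestor of rank $r_{i-1}$, it exceeds $c_{i-1}$ at that time with probability at least $3/4$.

\item \emph{If $e=(A,p)\in E$ and $f(A)\in I_i$, then $F_d(e)=\num{a}$.}

The ladder $\Lambda$ eventually makes this assignment unless another one was made before. Any assignment to $e$ is made at a stage $s\ge b(e)>c_i$ by a live ladder $\Lambda'$ whose extent contains $f(A)$. At the end of that stage some ancestor of $\Lambda$ of rank at least $r_i$ is live, and it has the same first $i$ cuts as $\Lambda$. By Lemma \ref{structure}(a), this ancestor is $\Lambda'$. Hence $f(A)$ is in rung $i$ of $\Lambda'$, and the pointer of $\Lambda'$ at stage $s$ is $i$.

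If $\Lambda'\ne\Lambda$, then $\Lambda'$ is repaired after stage $s$. Its pointer cannot increase, so the repair is at a rung at most $i$. That raises the $i$th cut above $s$, which is impossible because the $i$th cut of $\Lambda$ is $c_i<s$. So $\Lambda'=\Lambda$, and the value assigned is $\num{a}$.

\item \emph{From any organism with fitness in $I_i$, the process reaches $\num{a}$ within $h(r^*)$ steps with probability at least $3\kappa/4$.}

The fitness stays in $I_i$ until a move of $E$ is made. By the escape property for $\Lambda$, such a move is made within $h(r^*)$ steps with probability at least $3/4$. Since $a>c_i$, all moves leading to $\num{a}$ belong to $E$. By b) and \eqref{FG}, they carry at least a fraction $\kappa$ of the weight of $E$ from every organism with fitness in $I_i$. Apply Lemma \ref{race}.
\end{enumerate}

Combining a) and c) gives probability at least $3\kappa/8$. \qed
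\end{pf}

\section{Cumulative evolution in nearly linear time}\label{secupper}

\begin{thm}\label{upper}
Let $V$ be a universal mutation machine, fix any initial organism, and let $\epsilon>0$. Then $\E T_N=O(N^{1+\epsilon})$, and almost surely $T_N\le N^{1+\epsilon}$ for all large $N$.
\end{thm}

\begin{kipf}
Each ladder finds one base-$d$ digit of the current level. Guessing the digit would cost a factor $d$ in probability, while the ladder costs only $O(\log^2d)$. The time spent in a ladder may be enormous, but it is bounded in terms of $d$, and these times are added rather than multiplied.
\end{kipf}

\begin{pf}
Fix $d$ so large that also $4/\kappa\le d^{\epsilon/2}$. We use two more partial computable mutations, both defined from the sequence of permanent ladders.

\begin{enumerate}[(i)]
\item \emph{Entry}, with a parameter $m\ge1$: on input $A$, find the first permanent ladder with label $(m,0)$ and base $a>f(A)$, and return $\num{a}$.
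\item \emph{Exit}: on input $\num{a}$, find the permanent ladder with base $a$. If its label is $(0,k)$, search for an $s$ with $\omega_s-\omega_a>2^{-k-1}$, and return $\num{s}$.
\end{enumerate}

By universality, their results are proposed with probabilities at least $\kappa_1/m^2$ and $\kappa_1$, respectively. Here $\kappa_1>0$ may depend on $d$.

Start from any organism of level $k$, and let $m\ge1$ be least with $d^m>k$. Consider the following course of events. First the process makes an entry with parameter $m$. It is then at the base of a permanent ladder with label $(m,\lfloor k/d^m\rfloor)$. Next, as long as its level is still $k$, it passes from base to base as in Lemma \ref{climb}. Unless its level has already increased, after $m$ passages it is at a base $a$ of level $k$ with label $(0,k)$. The exit is defined there, and leads to an $s$ with
\[
g(s)<2^{-k}-2^{-k-1}=2^{-k-1}.
\]

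So the process leaves level $k$ within $2+2mh(r^*)$ steps with probability at least $\kappa_1^2m^{-2}(\kappa/4)^m$. This holds from every organism of level $k$. As $d^m\le d(k+1)$, the expected time spent at level $k$ is
\[
O\bigl(m^3(4/\kappa)^m\bigr)=O\bigl(m^3(k+1)^{\epsilon/2}\bigr)=O\bigl((k+1)^{\epsilon}\bigr).
\]
Summing over $k\le N$ and using Lemma \ref{levels} gives $\E T_N=O(N^{1+\epsilon})$.

By Markov's inequality and the Borel--Cantelli lemma, almost surely $T_{2^n}\le2^{n(1+2\epsilon)}$ for all large $n$. Since $T_N$ is nondecreasing and $\epsilon$ is arbitrary, the almost sure bound follows. \qed
\end{pf}

\begin{rem}\label{language}
One may instead require all mutations to belong to one prefix-free language that does not depend on the organism, such as the language $L$ of \cite{Abrahao}. Theorem \ref{upper} holds there too. Every mutation that we used is a fixed program applied to at most two integers and at most one other mutation. So we need only that an integer argument $u$ adds at most $2\log(u+1)+O(1)$ bits and that a mutation $p$ adds at most $|p|+O(1)$ bits, with $d$ passed as $\log d$. The lower bound below uses universality as defined in Section \ref{defs}, and we do not claim it under this other convention.
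\end{rem}

\section{Erasing mutations}\label{erasing}

Give each integer $s\ge1$ the mass $\mu(s)=\omega_s-\omega_{s-1}\le1/s$, so that $\mu((x,z])=\omega_z-\omega_x$. The \textbf{span} of a move $e$ from $A$ is $\spn(e)=(f(A),b(e)]$.

A mutation can run another mutation and then discard its result. It may return $\num{b(e)}$, or it may return $\num{s}$ for an $s$ drawn from $\spn(e)$ according to $\mu$. Both rules define kernels. So there is a $\beta\in(0,1]$ such that, for all $A$ and $s$,
\begin{equation}\label{erase}
q(A,\num{s})\ge\beta\sum_{\substack{e\text{ from }A\\b(e)=s}}w(e),
\qquad
q(A,\num{s})\ge\beta\sum_{\substack{e\text{ from }A\\s\in\spn(e)}}w(e)\frac{\mu(s)}{\mu(\spn(e))}.
\end{equation}
Spans of mass zero are omitted from the last sum.

For a process started at fitness $x$, the \textbf{reach} of a move $e$ is $\omega_{b(e)}-\omega_x$. We will twice use the elementary fact that a finite family of intervals has a subfamily with the same union that covers no point more than twice.

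\begin{lem}\label{landing}
Start the process at an organism of fitness $x$. Let $\theta>0$, and let $\tau$ be the first step with a move of reach greater than $\theta$. Let $S$ be a set of integers above $x$ such that
\[
\mu((x,z]\setminus S)\le\tfrac14\,\mu((x,z])\qquad\text{whenever }\mu((x,z])>\theta.
\]
Then for every $t$, with probability at least $\frac\beta4\Prob(\tau\le t)$, the process moves to some $\num{s}$ with $s\in S$ by step $\min(\tau,t)$.
\end{lem}

\begin{pf}
Call a move \emph{rich} if its span has positive mass and at least half of that mass lies in $S$. Suppose that $\tau$ is finite, and let $z$ be the birth of the move at step $\tau$. The spans of the moves made by then have union $(x,z]$. Choose a subfamily that covers each point once or twice. If none of these moves were rich, we would get $2\mu((x,z]\setminus S)>\frac12\mu((x,z])$, contrary to the hypothesis. So a rich move is made by step $\tau$.

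Let $E'$ consist of the moves leading to some $\num{s}$ with $s\in S$, and let $E$ consist of $E'$ and the rich moves. By \eqref{erase}, from each organism the weight of $E'$ is at least $\beta/2$ times that of the rich moves. It is therefore at least $\beta/4$ times that of $E$. Apply Lemma \ref{race}. \qed
\end{pf}

The number $\Omega$ is Martin-L\"of random, and every nonnegative lower semicomputable function with a finite integral is finite at every Martin-L\"of random real \cite{LV}. We use this in the following form.

\begin{lem}\label{random}
Let $\varphi_n:\mathbb R\to[0,\infty]$ be uniformly lower semicomputable, with $\int\varphi_n\le M_n$ for a computable sequence of positive rationals $M_n$. Then $\varphi_n(\Omega)\le n^2M_n$ for all large $n$.
\end{lem}

\begin{pf}
The function $\sum_n\varphi_n/(n^2M_n)$ is finite at $\Omega$. \qed
\end{pf}

\section{Slow levels}

In this section and the next, $n$ is large and
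\[
N=2^n,\qquad D=\lfloor\sqrt n/3\rfloor,\qquad Q=256^D,\qquad\gamma=\beta/16.
\]
For $0\le i\le D$ let $u_i=Q^{D+1-i}$. These powers of two are at most $N$. For a level $k\in[N/2,N)$ define the thresholds
\[
\theta_i=\theta_i(k)=2^{-u_i(\lfloor k/u_i\rfloor+2)}.
\]
Then $2^{-k-2u_i}\le\theta_i<2^{-k-u_i}$. In particular,
\[
\theta_0\ge2^{-3N},\qquad\theta_{i+1}\ge32\,\theta_i,\qquad\theta_D\le2^{-k-7}.
\]
Let $W_k=\{s:\ell(s)\ge k\}$. By Lemma \ref{levels}, every $s\in W_k$ satisfies $s\ge BB(N/2-1)\ge2^{3N}$. Hence $\mu(s)\le2^{-3N}\le\theta_0$.

We first show that, after an erasure, the process seldom jumps over a threshold. Let $i<D$ and $s\ge1$. Consider the process started at $\num{s}$ that makes only the moves of reach at most $16\theta_i$. Let $\lambda_i(k,s)$ be the probability that in its first $2^D$ steps it selects a move with reach in the real interval $(\theta_{i+1}/2,\,2^{-k}]$. This probability is lower semicomputable: once a move with such a reach is born, all moves of reach at most $16\theta_i$ are known. Put
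\[
\Delta_k=\sum_{i<D}\ \sum_{s\in W_k}\mu(s)\lambda_i(k,s).
\]

\begin{lem}\label{luck}
For large $n$, we have $\sum_{N/2\le k<N}2^k\Delta_k\le6n^2D\,2^DN/Q$.
\end{lem}

\begin{pf}
Fix $i$ and $s$. The restricted process depends on $k$ only through $\lfloor k/u_i\rfloor$, which takes at most $N/u_i$ values. For each value, a run selects at most $2^D$ moves. A move of reach $y$ counts for $k$ only if $2^{-k-2u_{i+1}-1}<y\le2^{-k}$, and this holds for at most $3u_{i+1}$ values of $k$. Therefore
\[
\sum_k\lambda_i(k,s)\le3\cdot2^DN/Q.
\]
Let $\varphi_n$ be the sum, over $i<D$, $k\in[N/2,N)$ and $s\ge1$, of $2^k\mu(s)\lambda_i(k,s)$ times the indicator of the open interval $(\omega_s,\omega_s+2^{1-k})$. Its integral is at most $6D\,2^DN/Q$. The interval contains $\Omega$ whenever $s\in W_k$. Apply Lemma \ref{random}. \qed
\end{pf}

Let $\tau(s,\theta)$ be the first step at which the unrestricted process started at $\num{s}$ makes a move of reach greater than $\theta$. It may be infinite. For fixed $k$, the sets of \textbf{fast starting points} are
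\[
\Gamma_i=\bigl\{s\in W_k:\ \E\min(\tau(s,\theta_i),2^i)<\gamma(1+\gamma)^i\bigr\},\qquad 0\le i\le D.
\]

\begin{lem}\label{compound}
$\mu(\Gamma_D)\le33^D\Delta_k/\gamma$.
\end{lem}

\begin{kipf}
On its way to $\theta_{i+1}$, the process must first pass $\theta_i$. With constant probability an erasure occurs at about that point, and the work of passing $\theta_i$ has to be done again.
\end{kipf}

\begin{pf}
The set $\Gamma_0$ is empty. Let $i<D$, and suppose that $s\in W_k$ satisfies:
\begin{enumerate}[(i)]
\item $s\notin\Gamma_i$;
\item $\mu(\Gamma_i\cap[s,z])\le\mu([s,z])/16$ for all $z\ge s$;
\item $\lambda_i(k,s)\le\gamma$.
\end{enumerate}
We claim that $s\notin\Gamma_{i+1}$.

Write $\tau=\tau(s,16\theta_i)$. If $\Prob(\tau>2^i)\ge1/2$, then
\[
\E\min(\tau(s,\theta_{i+1}),2^{i+1})\ge2^{i-1}\ge\gamma(1+\gamma)^{i+1},
\]
and the claim holds. So assume that $\Prob(\tau\le2^i)>1/2$, and put
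\[
S=\{s'>s:\ \omega_{s'}-\omega_s>\theta_i,\ s'\notin\Gamma_i\}.
\]
If $\mu((s,z])>16\theta_i$, then (ii) and $\mu(s)\le\theta_i$ give
\[
\mu((s,z]\setminus S)\le\theta_i+\tfrac1{16}\bigl(\theta_i+\mu((s,z])\bigr)\le\tfrac14\mu((s,z]).
\]
Let $\sigma$ be the first step with a move to some $\num{s'}$ with $s'\in S$. By Lemma \ref{landing}, we have $\sigma\le\min(\tau,2^i)$ with probability at least $\beta/8$.

Let $\mathcal E$ be the event that $\sigma\le\min(\tau,2^i)$ and that all moves up to step $\sigma$ have reach at most $\theta_{i+1}/2$. If the first condition holds and the second fails, then $\tau=\sigma\le2^D$, and the move at step $\tau$ has reach above $\theta_{i+1}/2$. Every reach is less than $g(s)\le2^{-k}$, so this has probability at most $\lambda_i(k,s)$. Hence $\Prob(\mathcal E)\ge\beta/8-\gamma=\gamma$.

On $\mathcal E$ we have $\theta_i<\omega_{s'}-\omega_s\le\theta_{i+1}/2$. The first inequality gives $\tau(s,\theta_i)\le\sigma$. Let $\tau'$ be the number of further steps until a move $e$ with $\omega_{b(e)}>\omega_{s'}+\theta_i$ is made. The second inequality and the definition of $\mathcal E$ give $\tau(s,\theta_{i+1})\ge\sigma+\tau'$. Therefore, always,
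\[
\min(\tau(s,\theta_{i+1}),2^{i+1})\ \ge\ \min(\tau(s,\theta_i),2^i)+\mathbf 1_{\mathcal E}\min(\tau',2^i).
\]
The event $\mathcal E$ is decided at step $\sigma$. Given the history up to then, $\tau'$ is distributed as $\tau(s',\theta_i)$. Both $s$ and $s'$ lie in $W_k\setminus\Gamma_i$, so the right side has expectation at least $(1+\gamma)\cdot\gamma(1+\gamma)^i$. This proves the claim.

Any finite set of points that violate (ii) is covered by intervals in which $\Gamma_i$ has more than $1/16$ of the mass, with no point covered more than twice. So the points that violate (ii) have total mass at most $32\mu(\Gamma_i)$. Using Markov's inequality for (iii), we obtain
\[
\mu(\Gamma_{i+1})\le33\,\mu(\Gamma_i)+\gamma^{-1}\sum_{s\in W_k}\mu(s)\lambda_i(k,s).
\]
The lemma follows by iteration. \qed
\end{pf}

Put $\zeta=\beta\gamma(1+\gamma)^D/4$. Call a level $k\in[N/2,N)$ \textbf{slow} if, from every organism of level $k$, the number $\xi$ of steps needed to reach a level at least $k+7$ satisfies $\E\min(\xi,2^D)\ge\zeta$.

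\begin{lem}\label{slow}
For large $n$, all but at most $64N2^{-D}$ of the levels in $[N/2,N)$ are slow.
\end{lem}

\begin{pf}
By Lemmas \ref{luck} and \ref{compound}, the sum over $k$ of $2^k\mu(\Gamma_D)$ is at most $6\gamma^{-1}n^2D(66/256)^DN$. For large $n$ this is at most $N2^{-D}$. So it suffices to show that $k$ is slow whenever $\mu(\Gamma_D)\le2^{-k-6}$.

Start from an organism whose fitness $x$ has level $k$. Put $\theta=2^{-k-2}$ and
\[
S=\{s>x:\ s\notin\Gamma_D,\ g(s)>2^{-k-6}\}.
\]
The integers above $x$ and outside $S$ have mass at most $2\cdot2^{-k-6}+2^{-3N}\le\theta/4$. Since $\theta<g(x)$, a move of reach greater than $\theta$ is almost surely made. By Lemma \ref{landing} with $t\to\infty$, the process arrives at some $\num{s}$ with $s\in S$ with probability at least $\beta/4$.

From $\num{s}$, the gap stays above $2^{-k-6}-\theta_D\ge2^{-k-7}$ before step $\tau(s,\theta_D)$. So the level stays below $k+7$ until then. Since $s\notin\Gamma_D$, we get $\E\min(\xi,2^D)\ge\zeta$. \qed
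\end{pf}

\section{Cumulative evolution is slower than design}\label{seclower}

It remains to show that the process cannot avoid the slow levels. Let $R$ be the first time at which the level is at least $N+7$, and put $J=\lfloor N/(12n)\rfloor$.

\begin{lem}\label{visits}
With probability $1-O(n^2/N^2)$, either $R>N^2$, or the process visits at least $\beta J/2$ levels in $[N/2,N)$ that differ pairwise by at least $7$.
\end{lem}

\begin{pf}
For $0\le j<J$ let $k_j=N/2+6nj$. Let $\rho_j$ be the multiple of $2^{-k_j-1}$ with $2^{-k_j-1}<\Omega-\rho_j\le2^{-k_j}$. Let $e_j$ be the first move made with $\omega_{b(e_j)}>\rho_j$, and let $\sigma_j$ be its step, which is almost surely finite. Say that there is a \emph{skip} if, for some $j$, we have $\sigma_j\le N^2$ and $g(b(e_j))<2^{-k_j-5n}$.

\begin{enumerate}[a)]
\item \emph{For large $n$, a skip has probability at most $n^2/N^2$.}

For each $j$ and each multiple $\rho\in[0,1)$ of $2^{-k_j-1}$, consider the process that makes only the moves $e$ with $\omega_{b(e)}\le\rho$. For a move $e$ with $\omega_{b(e)}>\rho$, let $v(\rho,e)$ be the expected number of times that this process selects $e$ in its first $N^2$ steps. This number can be computed once $e$ is born, and $\sum_ev(\rho,e)\le N^2$.

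Let $\varphi_n$ be the sum, over all these $j$, $\rho$ and $e$, of $v(\rho,e)$ times the indicator of $(\omega_{b(e)},\,\omega_{b(e)}+2^{-k_j-5n})$. Its integral is at most $2JN^2N^{-5}\le N^{-2}$. The true process agrees with the one restricted by $\rho_j$ before step $\sigma_j$. So $\varphi_n(\Omega)$ bounds the probability of a skip. Apply Lemma \ref{random}.

\item \emph{Many of the moves $e_j$ raise the level to at least $k_j$.}

Put $\sigma_{-1}=0$. Let $Y_j=1$ if $\sigma_j=\sigma_{j-1}$, or if $e_j$ produces a fitness $y$ with $\omega_y>\rho_j$. Otherwise let $Y_j=0$. By the first inequality of \eqref{erase} and Lemma \ref{race}, we have $Y_j=1$ with probability at least $\beta$, given the history up to step $\sigma_{j-1}$. By Azuma's inequality, $\sum_jY_j\ge\beta J/2$ except with probability at most $\exp(-\beta^2J/8)$.
\end{enumerate}

Suppose that $R\le N^2$ and that there is no skip. Then every $\sigma_j$ is at most $N^2$, so $g(b(e_j))\ge2^{-k_j-5n}$. For $j+1<J$ this gives $\omega_{b(e_j)}<\rho_{j+1}$, so the $\sigma_j$ are distinct. Consequently, whenever $Y_j=1$, the move $e_j$ leads to a level in $[k_j,k_j+5n]$. These ranges lie in $[N/2,N)$ and are at least $n\ge7$ apart. \qed
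\end{pf}

\begin{thm}\label{lower}
Let $V$ be a universal mutation machine, and fix any initial organism. There is a $c>0$ such that almost surely
\[
T_M\ge M\,2^{c\sqrt{\log M}}\qquad\text{for all large }M.
\]
The same bound holds for $\E T_M$.
\end{thm}

\begin{pf}
Let $t_1$ be the first time at which the level is slow. Let $t_{j+1}$ be the first time at which the level is slow and exceeds the level at time $t_j$ by at least $7$. If $t_j$ is finite, let $Z_j$ be the minimum of $2^D$ and the number of steps needed after $t_j$ to gain at least $7$ levels. Otherwise put $Z_j=2^D$.

Then $0\le Z_j\le2^D$, and $\E(Z_j\mid Z_1,\dots,Z_{j-1})\ge\zeta$ by the strong Markov property. Let $J'=\lfloor\beta J/4\rfloor$. Since $4^D=N^{o(1)}$, Azuma's inequality gives, for large $n$,
\[
\Prob\Bigl(\sum_{j\le J'}Z_j<J'\zeta/2\Bigr)\le\exp\Bigl(-\frac{J'\zeta^2}{8\cdot4^D}\Bigr)\le\exp(-\sqrt N).
\]

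Suppose that the process visits $\beta J/2$ levels as in Lemma \ref{visits}. Since $N2^{-D}=o(J)$, Lemma \ref{slow} shows that at least $J'$ of them are slow. So $t_1,\dots,t_{J'}$ are finite. The variables $Z_1,\dots,Z_{J'}$ then count disjoint sets of steps, none later than $R$. Hence, with probability $1-O(n^2/N^2)$,
\[
R\ \ge\ \min\{N^2,\,J'\zeta/2\}\ \ge\ N2^{c'\sqrt n},
\]
where $c'=\frac14\log(1+\gamma)$ and $n$ is large. The failure probabilities are summable over $n$. So almost surely this bound holds for all large $n$.

Given a large $M$, let $N$ be the largest power of two with $N\le M/2$. Lemma \ref{levels} gives $\ell(BB(M))\ge N+7$, so $T_M\ge R$. Since $N>M/4$, both assertions follow with $c=c'/2$. \qed
\end{pf}

\section{Conclusions}

In Chaitin's Model A, with any universal mutation machine, cumulative evolution reaches fitness $BB(N)$ in time $N^{1+o(1)}$. It therefore has the same exponent as intelligent design. The quadratic estimate reflects the particular mutations used to derive it: every universal machine also contains mutations that find the right step size almost for free. On the other hand, the mutations that erase this knowledge cost a factor of at least $2^{c\sqrt{\log N}}$.

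Equivalently, by Lemma \ref{levels}, the organism present after $t$ mutations determines a lower approximation to $\Omega$ whose precision is, almost surely for all large $t$, between $t^{1-\epsilon}$ and $t\,2^{-c''\sqrt{\log t}}$ bits, for some $c''>0$. The earlier guarantee was about $\sqrt t$ bits.

Three questions remain. First, \eqref{main} does not determine the order of $T_N/N$, and we do not know whether that order depends on the machine. Second, the upper bound is purely asymptotic. The recursion in Lemma \ref{structure} is of Ackermann type, and the proof gives no computable bound on $s^*$, so it says nothing about values of $N$ that could be simulated. Third, our results concern the model with a halting oracle. For evolution on Turing submachines \cite{Abrahao}, they show that the rate to be matched is $N^{1+o(1)}$. We leave open whether a submachine, with Busy Beaver Plus in place of $BB$, can reproduce both sides of \eqref{main}.

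\end{document}
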